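\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\SetKwFor{When}{when}{do}{end}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prop}{\mathsf{prop}}
\newcommand{\mms}{\mathsf{mms}}
\newcommand{\usw}{\mathsf{usw}}
\newcommand{\DF}{\textsc{Discounted-Filling}}
\newcommand{\EF}{\textsc{Equal-Filling}}
\newcommand{\EFO}{\textsc{Equal-Filling-OCS}}
\newcommand{\MS}{\textsc{Match-and-Shift}}

\title{Class Fairness in Online Matching by Elementary Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
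Indivisible items arrive online and must be matched to agents who like them, and the agents are divided into classes. Hosseini, Huang, Igarashi, and Shah gave a non-wasteful randomized algorithm under which every class receives, in expectation, $0.593$ of its proportional share on any instance fixed in advance. Their proof uses a numerical integration and a theorem on online correlated selection whose own proof is computer-aided.

We prove the same guarantee with the larger constant $3/5$, for a variant of their algorithm. The proof is self-contained and can be checked by hand. It consists of weak duality, a tangent line, and the inequality $4xy\le(x+y)^2$. The duality step also shows, in a single application, that their deterministic algorithm for divisible items is a $(1-1/e)$-approximation of both class envy-freeness and class proportionality.
\end{abstract}

\section{Introduction}

In online bipartite matching, the agents are known from the start and the items appear one by one. Each item must be given away before the next is seen. The classical goal is a large matching. When the agents belong to different communities, however, a large matching may still leave one community with almost nothing.

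\paragraph{Class fairness.}
Hosseini, Huang, Igarashi, and Shah~\cite{HHIS} modeled this concern by dividing the agents into $k$ classes and comparing what the classes receive. Their notions include class envy-freeness (CEF) and class proportionality (CPROP). For indivisible items, they showed that deterministic algorithms cannot exceed one half of a class's maximin share, and that randomization does better: their algorithm \EFO{} is non-wasteful, is $0.593$-CPROP, and obtains half of the optimal utilitarian social welfare (USW)~\cite[Theorem~5]{HHIS}.

\paragraph{Where the difficulty lies.}
That theorem is the deepest of their three algorithmic results, and it is our subject. \EFO{} computes a fractional allocation by water-filling and rounds it by \emph{online correlated selection} (OCS). The OCS of Gao et al.~\cite{Gao} selects an agent of total fractional mass $t$ with probability at least
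\begin{equation}\label{eq:ocs}
p(t)=1-\exp\Bigl(-t-\tfrac12t^2-\tfrac{4-2\sqrt3}{3}\,t^3\Bigr).
\end{equation}
The proof of this bound rests on an inequality verified with the help of a computer~\cite[Lemma~7]{Gao}. The constant $0.593$ then comes from integrating a family of threshold inequalities against a transform of $p$ and evaluating the result numerically. We ask whether any of this is needed.

\subsection{Our Results}

\begin{itemize}
\item \textbf{Randomized algorithms.} Our algorithm \DF{} is non-wasteful and $\frac12$-USW in every outcome, and it is $\frac35$-CPROP in expectation on every instance fixed in advance (Theorem~\ref{thm:main}). It is not the same algorithm as \EFO{}, but it has every guarantee of \cite[Theorem~5]{HHIS}, in the same model and with a better constant. The proof cites no outside result.

\item \textbf{Divisible matching.} The deterministic algorithm \EF{} is $(1-1/e)$-CEF and $(1-1/e)$-CPROP~\cite[Theorem~3]{HHIS}. We derive both bounds from one inequality (Theorem~\ref{thm:div}), using a duality lemma that also serves for the randomized algorithm.
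\end{itemize}

The simplification comes from changing what is filled. Earlier work fills fractional mass, and must then find a function $p$ that converts mass into probability however the mass arrives. We fill the probability bounds themselves, and discount each item by a factor that depends only on the water line it reaches. No function $p$ is needed, and the analysis reduces to two short calculations with rational functions.

The remaining algorithmic result of \cite{HHIS}, on \MS{}, already has a short counting proof. Appendix~\ref{app:ms} records it for completeness, with no claim of novelty. We do not revisit the impossibility results of \cite{HHIS}.

\subsection{Related Work}

\paragraph{Online matching.}
Without classes, the optimal ratio is $1-1/e$. It is attained by \textsc{Ranking}~\cite{KVV} for indivisible items and by water-filling~\cite{KP} for divisible ones. Our Lemma~\ref{lem:fill} is the standard primal--dual analysis of water-filling~\cite{BJN,DJK}, written for items of varying sizes.

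\paragraph{Online rounding.}
OCS was introduced by Fahrbach et al.~\cite{FHTZ}. The work closest to ours is that of Gao et al.~\cite[Section~4]{Gao}, and we borrow two of their ideas. One is to sample an unmatched agent with weight equal to its share divided by a bound on its probability of being unmatched. The other is to bound the probability that a whole set of agents is unmatched, by induction and concavity; our Lemma~\ref{lem:inv} follows their Theorem~9. Our contribution is the rule for updating the bounds, which lets the short Lemma~\ref{lem:prod} replace their Lemmas~7 and~8. Buchbinder, Naor, and Wajc~\cite{BNW} earlier restricted fractional algorithms so as to make them roundable, and Feng et al.~\cite{FLWZ} optimized the weights of \cite{Gao} for degree-bounded graphs. Huang et al.~\cite{OCEC} recently proposed a general framework for correlated online rounding, which also uses numerical verification.

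\paragraph{Fairness in online matching.}
The class valuations below come from Benabbou et al.~\cite{BCEZ}. Hajiaghayi et al.~\cite{HJSSS} analyze a very simple non-wasteful randomized algorithm that is $\frac12$-CEF, but their CPROP guarantee is only $\frac12$. Borst and Springer~\cite{BS} trade class envy-freeness against welfare; for divisible items, their fairness proof uses the threshold inequalities of \cite{HHIS}.

\section{Model}

We use the model of \cite{HHIS}. A finite bipartite graph $(N,M,E)$ joins agents $a\in N$ to the items $o\in M$ that they like. The agents form classes $N_1,\dots,N_k$, and $N_{i,o}$ is the set of agents of class $i$ who like $o$.

\paragraph{Matching.}
A matching is a nonnegative matrix $X=(x_{a,o})$ in which the \emph{load} of every agent (its row sum) and of every item (its column sum) is at most $1$. It is \emph{indivisible} if its entries are $0$ or $1$. The bundle of class $i$ is the vector $Y_i(X)=(\sum_{a\in N_i}x_{a,o})_{o\in M}$. All algorithms in this paper assign items only along edges.

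\paragraph{Class valuations.}
Class $i$ has value $V_i(X)=\sum_o\sum_{a\in N_{i,o}}x_{a,o}$, and $\usw(X)=\sum_iV_i(X)$. For $y\in[0,1]^M$, let $V_i^*(y)$ be the maximum of $\sum z_{a,o}$ over nonnegative weights $z$ on the edges at class $i$, subject to $\sum_oz_{a,o}\le1$ for each agent and $\sum_az_{a,o}\le y_o$ for each item. This is nondecreasing in $y$. The \emph{proportional share} of class $i$ is
\[
\prop_i=\max_X\min_jV_i^*(Y_j(X)),
\]
where $X$ ranges over all matchings.

\subsection{Solution Concepts}

\begin{definition}
A matching $X$ is
\begin{itemize}
\item \emph{$\alpha$-CEF} if $V_i(X)\ge\alpha V_i^*(Y_j(X))$ for all classes $i,j$;
\item \emph{$\alpha$-CPROP} if $V_i(X)\ge\alpha\,\prop_i$ for all classes $i$;
\item \emph{$\alpha$-USW} if $\usw(X)\ge\alpha\,\usw(X^*)$ for all matchings $X^*$;
\item \emph{non-wasteful} (NW) if every edge has an endpoint of load $1$.
\end{itemize}
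\end{definition}

Write $\mathbf 1/k$ for the bundle that contains a $1/k$ fraction of every item.

\begin{proposition}\label{prop:basic}
\textup{(a)} A non-wasteful matching that uses only edges is $\frac12$-USW. \textup{(b)} For every class $i$, $\prop_i\le V_i^*(\mathbf 1/k)$.
\end{proposition}

\begin{proof}
(a) The loads under $X$ at the two ends of any edge sum to at least $1$. Summing over the edges with weights $x^*_{a,o}$ shows that $\usw(X^*)$ is at most the total load of all vertices, which is $2\,\usw(X)$.

(b) For any $X$, the bundles $Y_1(X),\dots,Y_k(X)$ sum to at most $\mathbf 1$. Hence the average of optimal weights $z$ for these $k$ bundles is feasible for $\mathbf 1/k$, and its value is at least $\min_jV_i^*(Y_j(X))$.
\end{proof}

\subsection{Online Model}

The classes are known at the start. Each item reveals its edges on arrival and is then assigned irrevocably. The graph and the arrival order are arbitrary, but are fixed before the algorithm makes its random choices. A randomized algorithm is $\alpha$-CPROP if its final matching satisfies $\E[V_i(X)]\ge\alpha\,\prop_i$ for all $i$. Algorithms may compute with real numbers.

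\section{Deterministic Algorithms for Divisible Items}

\subsection{Water-Filling Within a Class}

Fix a class $i$ and disregard the items that none of its agents likes. In a \emph{water-filling process}, each agent of the class has a \emph{level}, initially $0$. Each item $o$ has a \emph{water line} $\gamma_o\ge0$, and on its arrival every agent of $N_{i,o}$ below that line is raised to it. The \emph{volume} $v_o$ is the sum of these rises.

\begin{lemma}\label{lem:fill}
Let $A$ be nondecreasing and $B$ nonincreasing, both nonnegative on an interval that contains $0$ and all water lines. Let $y\in[0,1]^M$, and suppose that each item $o$ has a number $c_o\ge0$ with
\[
v_o\ge c_oy_o\qquad\text{and}\qquad A(\gamma_o)+c_oB(\gamma_o)\ge\alpha .
\]
Then the final levels $\ell_a$ satisfy
\[
\alpha V_i^*(y)\le\sum_{a\in N_i}\Bigl(A(\ell_a)+\int_0^{\ell_a}B(t)\,dt\Bigr).
\]
\end{lemma}

\begin{proof}
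Let $z$ attain $V_i^*(y)$. Since $\ell_a\ge\gamma_o$ on every edge $(a,o)$,
\[
\alpha V_i^*(y)\le\sum_{a,o}z_{a,o}\bigl(A(\ell_a)+c_oB(\gamma_o)\bigr)
\le\sum_aA(\ell_a)+\sum_ov_oB(\gamma_o).
\]
The rises caused by $o$ occur at heights $t\le\gamma_o$, where $B(t)\ge B(\gamma_o)$. The rises of agent $a$ partition $[0,\ell_a]$. So the last sum is at most $\sum_a\int_0^{\ell_a}B(t)\,dt$.
\end{proof}

\subsection{Algorithm \EF}

In \EF~\cite{HHIS}, the level of an agent is its load. When $o$ arrives, let $d_{i,o}$ be the total unused capacity of $N_{i,o}$, and let $\beta_o$ be the largest number in $[0,1]$ with $\sum_i\min(\beta_o,d_{i,o})\le1$. Class $i$ pours the volume $\min(\beta_o,d_{i,o})$ over $N_{i,o}$, reaching a water line $\gamma_{i,o}\le1$. If it pours all of $d_{i,o}$, that line is $1$. Hence
\begin{equation}\label{eq:full}
\gamma_{i,o}<1\quad\Longrightarrow\quad\text{class $i$ receives exactly $\beta_o$ of item $o$.}
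\end{equation}

\begin{theorem}[{\cite[Theorem~3]{HHIS}}]\label{thm:div}
For divisible items, \EF{} is non-wasteful, $(1-1/e)$-CEF, $(1-1/e)$-CPROP, and $\frac12$-USW.
\end{theorem}

\begin{proof}
\textbf{NW and USW.} Suppose an agent of $N_{i,o}$ ends with load below $1$. Then class $i$ received $\beta_o$ of $o$, by \eqref{eq:full}. Either $\beta_o=1$, or the constraint defining $\beta_o$ is tight. In both cases $o$ has load $1$. Proposition~\ref{prop:basic}(a) gives $\frac12$-USW.

\smallskip\noindent
\textbf{CEF and CPROP.} Apply Lemma~\ref{lem:fill} to class $i$ with $y=\beta=(\beta_o)_{o\in M}$ and
\[
A(t)=e^{t-1}-1/e,\qquad B(t)=1-e^{t-1}\qquad(0\le t\le1).
\]
Take $c_o=1$ if $\gamma_{i,o}<1$, as \eqref{eq:full} allows, and $c_o=0$ otherwise. In both cases $A(\gamma_{i,o})+c_oB(\gamma_{i,o})=1-1/e$. Since $A(\ell)+\int_0^\ell B=\ell$, the lemma gives
\[
V_i(X)\ge(1-1/e)\,V_i^*(\beta).
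\]
Now $\beta\ge Y_j(X)$ for every $j$, which proves CEF. Also $\beta\ge\mathbf 1/k$, which proves CPROP by Proposition~\ref{prop:basic}(b).
\end{proof}

\section{Randomized Algorithms for Indivisible Items}

\subsection{Algorithm \DF}

Each agent $a$ carries a number $q_a\in(0,1]$, which will bound the probability that $a$ is still unmatched. Every class is entitled to $1/k$ of an arriving item, and uses it to lower the largest numbers $q_a$ among the item's neighbors to a common value $\tau$. If rounding lost nothing, the total decrease could be $1/k$. We settle for $g(\tau)/k$, where
\[
g(\tau)=\frac{4\tau}{(1+\tau)^2}
\]
increases from $g(0)=0$ to $g(1)=1$.

\begin{algorithm}[ht]
\caption{\DF}\label{alg:df}
\DontPrintSemicolon
Set $q_a=1$ for every agent $a$\;
\When{item $o$ arrives}{
  Set $q'_a=q_a$ and $s_a=0$ for every agent $a$\;
  \For{each class $i$ with $N_{i,o}\ne\emptyset$}{
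    Find $\tau\in(0,1)$ with $\sum_{a\in N_{i,o}}\max(q_a-\tau,0)=g(\tau)/k$\;\label{line:tau}
    For each $a\in N_{i,o}$, set $q'_a=\min(q_a,\tau)$ and $s_a=(q_a-q'_a)/g(\tau)$\;
  }
  \eIf{some unmatched agent has $s_a>0$}{
    Match $o$ to an unmatched agent $a$, drawn with probability proportional to $s_a/q_a$\;
  }{
    Match $o$ to any unmatched agent who likes it, if there is one\;
  }
  Replace $q$ by $q'$\;
}
\end{algorithm}

\paragraph{Algorithm description.}
The equation in Line~\ref{line:tau} of Algorithm~\ref{alg:df} has a unique solution in $(0,1)$: its left side minus its right side is continuous and strictly decreasing, positive at $0$, and negative at $1$. The numbers $q_a$, $q'_a$ and the \emph{shares} $s_a$ depend only on the instance, and not on the random draws. The shares within a class sum to $1/k$ or $0$, and $q'_a=\tau$ whenever $s_a>0$. Thus, in every step,
\begin{equation}\label{eq:step}
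\sum_{a\in N}s_a\le1\qquad\text{and}\qquad q_a-q'_a=s_a\,g(q'_a)\le s_a\quad\text{for all }a.
\end{equation}

\begin{theorem}\label{thm:main}
For indivisible items and any number of classes, \DF{} is non-wasteful and $\frac12$-USW in every outcome, and it is $\frac35$-CPROP in expectation on every instance fixed in advance.
\end{theorem}

\subsection{Analysis}

We first show that $q_a$ has its intended meaning. In a fixed step, write
\[
s(S)=\sum_{a\in S}s_a,\qquad w(S)=\sum_{a\in S}\frac{s_a}{q_a},\qquad F(S)=1+\frac{w(S)}{1-s(S)}
\]
for a set $S$ of agents, the last being defined when $s(S)<1$. The next inequality is the reason for our choice of $g$.

\begin{lemma}\label{lem:prod}
If $s(S)<1$, then $F(S)\ge\prod_{a\in S}q_a/q'_a$.
\end{lemma}

\begin{proof}
Starting from $F(\emptyset)=1$, insert the agents of $S$ in nonincreasing order of $q_a$. It suffices to show that inserting $a$ into the current set $T$ multiplies $F$ by at least $q_a/q'_a$.

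Put $t=s(T)$ and $u=q_aw(T)$. The order of insertion gives $u\le t$. We have
\[
F(T)=1+\frac{u}{q_a(1-t)},\qquad F(T\cup\{a\})=1+\frac{u+s_a}{q_a(1-t-s_a)},
\]
and therefore
\[
\frac{F(T\cup\{a\})}{F(T)}=1+\frac{s_a}{1-t-s_a}\cdot\frac{1-t+u}{q_a(1-t)+u}.
\]
Because $q_a\le1$, the last fraction is nonincreasing in $u$. It is thus at least its value at $u=t$, which is at least $1/(q_a+t)$. Next, $4xy\le(x+y)^2$ and \eqref{eq:step} give
\[
4(1-t-s_a)(q_a+t)\le(1+q_a-s_a)^2\le(1+q'_a)^2 .
\]
Hence the ratio is at least
\[
1+\frac{4s_a}{(1+q'_a)^2}=1+\frac{s_a\,g(q'_a)}{q'_a}=\frac{q_a}{q'_a}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inv}
After every step, and for every $S\subseteq N$, the probability that all agents of $S$ are unmatched is at most $\prod_{a\in S}q_a$.
\end{lemma}

\begin{proof}
We use induction on the steps. Initially both sides equal $1$. Consider the arrival of $o$ and a set $S$, and let $Q=\prod_{a\in S}q_a$. If $s(S)=0$, the bound for $S$ does not change and there is nothing to prove. So assume $s(S)>0$.

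Let $I$ be the indicator that all of $S$ is unmatched before this step. Let $R$ be the sum of $s_b/q_b$ over the agents $b\notin S$ who are unmatched at that time, and put $r=1-s(S)$. The induction hypothesis, for $S$ and for each set $S\cup\{b\}$, gives
\[
\E[I]\le Q,\qquad \E[IR]\le\sum_{b\notin S}\frac{s_b}{q_b}\cdot Qq_b\le Qr .
\]
Given any history with $I=1$, item $o$ avoids $S$ with probability $f(R)$, where $f(x)=x/(x+w(S))$. On $[0,\infty)$ the function $f$ is increasing and concave, with $f(0)=0$. So its tangent $\lambda+\mu x$ at $x=r$ lies above it and has $\lambda,\mu\ge0$. The probability that all of $S$ remains unmatched is therefore
\[
\E[If(R)]\le\lambda\,\E[I]+\mu\,\E[IR]\le Q(\lambda+\mu r)=Qf(r).
\]
If $r=0$, this is zero. Otherwise it equals $Q/F(S)$, which is at most $\prod_{a\in S}q'_a$ by Lemma~\ref{lem:prod}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
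\textbf{NW and USW.} An item is discarded only when all agents who like it are matched. So the matching is non-wasteful, and Proposition~\ref{prop:basic}(a) applies.

\smallskip\noindent
\textbf{CPROP.} Fix a class $i$. The levels $1-q_a$ of its agents form a water-filling process: an item for which Line~\ref{line:tau} returns $\tau$ has water line $1-\tau$ and volume $g(\tau)/k$. Apply Lemma~\ref{lem:fill} with $y=\mathbf 1/k$, $c_o=g(\tau)$, and
\[
A(t)=\frac{2t+t^2}{5},\qquad B(t)=\frac{3-2t}{5}\qquad(0\le t\le1).
\]
We may take $\alpha=3/5$. Indeed, $(1+2\tau)g(\tau)=4\tau-\tau^2g(\tau)$, so
\[
A(1-\tau)+g(\tau)B(1-\tau)
=\frac{3-4\tau+\tau^2+(1+2\tau)g(\tau)}{5}
=\frac{3+\tau^2\bigl(1-g(\tau)\bigr)}{5}\ge\frac35 .
\]
Once again $A(\ell)+\int_0^\ell B=\ell$. With the final values of $q_a$, we conclude that
\[
\E[V_i(X)]\ge\sum_{a\in N_i}(1-q_a)\ge\frac35\,V_i^*(\mathbf 1/k)\ge\frac35\,\prop_i .
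\]
The three inequalities are Lemma~\ref{lem:inv} for single agents, Lemma~\ref{lem:fill}, and Proposition~\ref{prop:basic}(b).
\end{proof}

\begin{remark}[The original algorithm]
\EFO{} is defined in terms of an OCS with guarantee \eqref{eq:ocs}. Granting that guarantee, Lemma~\ref{lem:fill} also recovers the bound for that algorithm. It runs an uncapped water-filling process with volumes at least $1/k$ in each class, and an agent of final level $\ell$ is matched with probability at least $p(\ell)$. Write $p=1-e^{-P}$. Then $P''(t)\le1+2t\le P'(t)^2$, so $p$ is concave and $B(t)=\int_0^\infty e^{-z}p'(t+z)\,dz$ is nonincreasing. Take $A=B(0)-B$, $c_o=1$, and $y=\mathbf 1/k$. Since $B-B'=p'$, we have $A(\ell)+\int_0^\ell B=p(\ell)$. This yields $B(0)$-CPROP, where $B(0)\approx0.5936$ is the constant evaluated numerically in \cite{HHIS}. Theorem~\ref{thm:main} does not depend on this remark.
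\end{remark}

\section{Discussion}

With a single class, CPROP is the usual competitive ratio, so no online algorithm can exceed $1-1/e$~\cite{KVV}. Can a randomized algorithm attain this value for every number of classes? We have not optimized $g$, $A$, or $B$; we chose them to keep the algebra short. We also leave open whether \DF{} gives a constant approximation of class envy-freeness.

\appendix
\section{Deterministic Algorithms for Indivisible Items}\label{app:ms}

The following argument is condensed from \cite{HHIS}. We identify indivisible bundles with sets of items. An indivisible matching is \emph{$\alpha$-CEF1} if, for all classes $i,j$ with $Y_j\neq\emptyset$, some $o\in Y_j$ satisfies $V_i(X)\ge\alpha V_i^*(Y_j\setminus\{o\})$. It is \emph{$\alpha$-CMMS} if $V_i(X)\ge\alpha\,\mms_i$ for all $i$, where the maximin share $\mms_i$ is defined like $\prop_i$ but over indivisible matchings.

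\MS{} keeps the classes in a queue. The first class with an unmatched neighbor of the arriving item matches the item to such a neighbor and moves to the back.

\begin{theorem}[{\cite[Theorem~1]{HHIS}}]
For indivisible items, \MS{} is non-wasteful, $\frac12$-CEF1, $\frac12$-CMMS, and $\frac12$-USW.
\end{theorem}

\begin{proof}
Non-wastefulness is immediate and implies $\frac12$-USW. Fix a class $i$ with $t$ matched agents, and let $W$ be the set of items liked by one of its agents who is never matched. These $t$ agents and $W$ cover all edges at class $i$, so $V_i^*(S)\le t+|S\cap W|$ for every set $S$ of items.

A class $j\ne i$ takes an item of $W$ only when it is ahead of $i$. It then stays behind $i$ until $i$ takes an item. Hence $|Y_j\cap W|\le t+1$, while $|Y_i|=t$. Deleting one item from any nonempty bundle, an item of $W$ if possible, leaves it worth at most $2t$ to class $i$. This is $\frac12$-CEF1.

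All items of $W$ are matched, so $|W|\le t+(k-1)(t+1)<k(t+1)$. Among any $k$ disjoint bundles, one therefore has at most $t$ items of $W$. Thus $\mms_i\le2t$.
\end{proof}

\end{document}
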